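# Directed Cycle Covers without Short Cycles and a (13/11 + ε)-Approximation for (1,2)-ATSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-cycle cover of a directed graph is a set of node-disjoint cycles, each of length at least $k$, that together visit all nodes. Min-$k$-DCC asks for a lightest $k$-cycle cover in a complete directed graph with edge weights one and two.

For every fixed $\varepsilon>0$ and all $k\ge3$, we give a deterministic factor $\frac{13}{11}+\frac1{11k}+\varepsilon$ approximation algorithm for Min-$k$-DCC. Its running time is bounded by a polynomial that depends on $\varepsilon$ but not on $k$. For every fixed $\varepsilon>0$, we obtain the factor $13/11+\varepsilon$ for the asymmetric travelling salesperson problem with distances one and two, and the factor $9/11-\varepsilon$ for directed path packing. The best published factors known to us for these two problems are $5/4$ and $3/4$.

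## 1 Introduction

Consider a complete loopless directed graph on $n$ nodes whose edges have weight one or two, and let $3\le k\le n$. A *$k$-cycle cover* partitions the nodes into directed cycles of length at least $k$. Finding one of minimum weight is the problem Min-$k$-DCC. The case $k=n$ is the asymmetric travelling salesperson problem with distances one and two, or (1,2)-ATSP. A close relative is *directed path packing*: given an arbitrary directed graph, find node-disjoint paths with as many edges as possible.

We improve the approximation factors for all three problems with one local search algorithm.

### 1.1 Previous results

Vishwanathan [14] approximated (1,2)-ATSP within $17/12$. Bläser and Siebert [7] obtained the factor $4/3$ for Min-$k$-DCC, for every $k\ge3$ and in time $O(n^{5/2})$. They also derived the factor $2/3$ for directed path packing. Bläser and Manthey [5] extended this work to maximum cycle covers with weights zero and one.

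Bläser [4] then reached $5/4$ for (1,2)-ATSP and $3/4$ for path packing, and Paluch [11] matched both factors by a faster combinatorial algorithm. For $k=3$, the factor $5/4$ follows from the $3/4$-approximation for maximum 3-cycle covers by Bläser, Ram, and Sviridenko [6]. We know of no better published bounds. Approximating (1,2)-ATSP within a constant below $207/206$ is NP-hard [10].

For the symmetric problem with distances one and two, the factor $7/6$ of Papadimitriou and Yannakakis [12] was lowered to $8/7$ by Berman and Karpinski [3], and recently to $11/10+\varepsilon$ by Zhong [15].

### 1.2 Our results

For every fixed $\varepsilon>0$, we approximate Min-$k$-DCC in deterministic polynomial time within
$$\frac{13}{11}+\frac1{11k}+\varepsilon .$$
This is at most $40/33+\varepsilon$, so for small $\varepsilon$ it is below $5/4$ for every $k\ge3$. For (1,2)-ATSP we get $13/11+\varepsilon$, where $13/11\approx1.182$. For directed path packing we get $9/11-\varepsilon$. The exponent of the running time is large and depends on $\varepsilon$, so the improvement over [4, 7, 11] concerns the factor only.

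Two ideas come from earlier work.

- The analysis first moves the current solution towards an optimum by parallel rounds of changes that preserve its value. It later pulls an improvement back through these rounds. This method is due to Zhong [15], and Lemma 5 adapts it.
- A graph whose edges outnumber its vertices by a constant factor has a subgraph of logarithmic size with more edges than vertices. Berman and Fürer [2] used this fact in local search. Sviridenko and Ward [13], Cygan [8], and Fürer and Yu [9] found such improvements for set packing by color coding. Our restriction to improvements of bounded width follows Cygan.

The main new ingredient is Lemma 3. It bounds the number of edge exchanges that must be forbidden to prevent the remaining ones from closing short cycles.

## 2 A local search algorithm for directed cycle covers

Let $G=(V,E)$ be a loopless directed graph with $n\ge 2$ nodes, and fix an integer $K\ge3$. A cycle is *short* if it has fewer than $K$ edges. A *$K$-packing* is an edge set with all indegrees and outdegrees at most one and with no short cycle. Counting isolated nodes as paths, a $K$-packing $A$ consists of cycles and exactly $n-|A|$ paths.

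An *improvement* of $A$ is a $K$-packing $F$ with $|F|>|A|$. Its *region* is the set of nodes within distance $K$ of an endpoint of an edge of $A\triangle F$, in the undirected graph underlying $A\cup F$. The improvement is *$c$-thin* if its region has at most $c\log_2 n$ nodes and induces a subgraph of $A\cup F$ of treewidth at most $c$.

Figure 1 shows the algorithm for a fixed $0<\varepsilon<1$.

> **Input:** a complete loopless directed graph with edge weights one and two, and an integer $k$ with $3\le k\le n$.
> **Output:** a $k$-cycle cover.
>
> 1. Put $\delta=\varepsilon/3$ and $K=\min\{k,\lceil1/\delta\rceil\}$. If $n<1/\delta$, solve the instance by exhaustive search.
> 2. Let $G$ consist of the edges of weight one, let $c=c(K,\delta)$ be the constant of Lemma 9, and put $A=\emptyset$.
> 3. While the procedure of Lemma 1 finds an improvement of $A$, replace $A$ by it.
> 4. If $K<k$, remove one edge from every cycle of $A$. If $K=k$ and the paths of $A$ have between $1$ and $k-1$ nodes in total, remove one edge from one cycle.
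> 5. Join the paths, if there are any, into one cycle.
>
> **Fig. 1.** The algorithm for Min-$k$-DCC.

**Finding improvements.** We use the color coding theorem of Alon, Yuster, and Zwick [1]: given a directed graph with $t$ nodes and treewidth at most a constant $c$, a copy of it in an $n$-node directed graph can be found deterministically in time $2^{O(t)}n^{O(c)}$, if one exists. Their dynamic program tests each node and edge of the pattern within a bag. It therefore applies unchanged when nodes and edges carry labels that must be preserved.

**Lemma 1.** *For fixed $K$ and $c$, there is a polynomial time procedure that finds an improvement of a given $K$-packing $A$ whenever $A$ has a $c$-thin improvement.*

*Proof.* Label each node of $G$ with its indegree and outdegree in $A$, and each edge with whether it lies in $A$. The *pattern* of an improvement $F$ is the labelled subgraph of $A\cup F$ induced by its region, together with a record of which edges are removed and which are added.

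A pattern with $t$ nodes and treewidth at most $c$ can be encoded by an ordered rooted tree of size $O(t)$ over a finite alphabet. To do so, take a tree decomposition and record for each bag its contents and its overlap with the parent bag. Hence we can list all candidate patterns with $t\le c\log_2n$ in polynomial time. For each one we search for a label-preserving copy in $G$, perform the recorded changes, and test the result.

It remains to show that every copy $\varphi$ of the pattern of an improvement $F$ succeeds. Let $F'$ be the resulting edge set, so $|F'|=|F|$. Consider a node $y$ at distance less than $K$ from an endpoint of $A\triangle F$. All edges of $A\cup F$ at $y$ belong to the pattern. By the labels, the edges of $F'$ at $\varphi(y)$ are exactly the images of the edges of $F$ at $y$. Thus $F'$ satisfies the degree bounds. A short cycle of $F'$ would contain an added edge, and following it from that edge would give a short cycle of $F$. ∎

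**Dense subgraphs of small width.** The next lemma will supply thin improvements. Multigraphs may have loops, and $e(S)$ is the number of edges with both ends in $S$.

**Lemma 2.** *For all $\delta>0$ and $\Delta\ge1$ there is a constant $c'$ with the following property. Let $H$ be a multigraph with $N\ge1$ vertices and at least $(1+\delta)N$ edges. Let $\Gamma$ be a graph of maximum degree at most $\Delta$ on the same vertices, such that distinct vertices adjacent in $H$ are adjacent in $\Gamma$. Then there is a set $S$ of at most $c'\log_2(2N)$ vertices such that $e(S)>|S|$ in $H$ and $\Gamma[S]$ has treewidth at most $c'$.*

*Proof.* Pass to a minimal nonempty vertex set that satisfies the density assumption. Then every vertex set $X$ meets at least $(1+\delta)|X|$ edges. For the balls $X_r$ of radius $r$ around a vertex of $H$, this gives
$$e(X_{r+1})\le|X_{r+1}|\quad\Longrightarrow\quad|X_{r+1}|\ge(1+\delta)|X_r|. \tag{1}$$
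So some ball of radius $O(\log 2N)$ has more edges than vertices. Take a breadth-first tree of this ball, two further edges, and the tree paths from their ends to the root. This proves the following known fact (cf. [2]).

(∗) Every multigraph with $N\ge 1$ vertices and at least $(1+\delta)N$ edges has a connected subgraph with $t=O_\delta(\log 2N)$ vertices and $t+1$ edges.

To control the treewidth, choose an integer $\rho$ with $(1+\delta)^\rho>8q/\delta$, where $q=(4\rho+2)\Delta$. If a ball of radius at most $\rho$ has more edges than vertices, take it as $S$; its size is bounded by a constant. Otherwise choose a maximal set of centres at pairwise distance more than $2\rho$ in $H$. By (1), their number $M$ is at most $N/(1+\delta)^\rho$.

A breadth-first forest rooted at the centres divides the vertices into *cells* of depth at most $2\rho$, and hence of bounded size. At least $\delta N$ edges lie outside the forest. For such an edge $f$, let $P_f$ be the set of vertices on the tree paths from its ends to their centres. Then $|P_f|\le4\rho+2$.

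Select each cell independently with probability $p=1/(2q)$. Call $f$ *good* if the cells of its ends are selected and no other selected cell contains a $\Gamma$-neighbour of $P_f$. This happens with probability at least $p^2(1-qp)=p^2/2$. Since $\delta Np^2/2>2pM$, some outcome has more than twice as many good edges as selected cells.

Apply (∗) to the multigraph of selected cells and good edges. We obtain a connected subgraph $J$ with $t=O(\log 2N)$ cells and $t+1$ edges. Let $S$ be the union of the sets $P_f$ over the edges $f$ of $J$. It spans $|S|-t$ forest edges and $t+1$ further edges, so $e(S)>|S|$.

By goodness, $\Gamma$-adjacent vertices of $S$ lie in the same cell or in cells adjacent in $J$. As $J$ has treewidth at most three and cells have bounded size, $\Gamma[S]$ has bounded treewidth. ∎

## 3 Ring systems

This section treats a combinatorial problem. Section 4 uses it to describe the cycles that an exchange of edges can create.

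A *ring system* is a finite set of *atoms* partitioned into cyclically ordered *rings*. Between each atom and its successor lies a *joint*, so a ring with $h\ge1$ atoms has $h$ joints. A ring is either *unmarked*, or it is *marked* and has exactly one marked atom. There are also directed *arcs* between atoms, with at most one entering and at most one leaving each atom. An arc *starts* at the joint after its tail and *ends* at the joint before its head. The *excess* of the system is
$$w=(\text{number of atoms})-(\text{number of marked rings}).$$

A *plan* deletes some joints and some arcs, and chooses an undeleted *main joint* in every marked ring. Its *cost* is the number of deletions. An arc *survives* if it is not deleted and neither starts nor ends at a deleted joint.

For atoms $x,y$ of one ring, the *passage* from $x$ to $y$ consists of the atoms and joints met when going forward from $x$ to $y$, both included. If $x=y$, it is that atom alone. A passage is *blocked* if it contains both the marked atom and the main joint of its ring.

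A *circuit* is a nonempty cyclic sequence of surviving arcs in which the head of each arc lies in the same ring as the tail of the next. Its passages lead from each head to the next tail. A plan is *safe* if every circuit has a blocked passage or covers all atoms of some unmarked ring with its passages.

**Lemma 3.** *If the arcs contain no directed cycle, then there is a safe plan of cost at most $2w/3$.*

*Proof.* We proceed in four steps.

*Step 1: hard and soft rings.* Initially, marked rings with at most three atoms are *soft* and all other rings are *hard*. Atoms are called soft or hard accordingly.

A *chain* is a directed path of arcs from a hard atom to a hard atom whose inner atoms are soft. We write $a\to b$ if it starts at joint $a$ and ends at joint $b$. It is *internal* if $a$ and $b$ lie in the same ring, and *external* otherwise. It is a *loop* if $a=b$. A *thread* is a cycle $a_1\to\dots\to a_r\to a_1$ of internal chains; it is *odd* if $r$ is odd. At most one chain starts and at most one ends at each joint, so different threads share no joint.

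While some soft ring has atoms on two different loops of unmarked rings, *promote* it to a hard ring and update the chains. Call the joints of two such loops its *sponsors*. From then on, the chain starting at a sponsor ends in a promoted ring. Hence no joint is a sponsor twice, and no sponsor lies on a thread when the process ends.

*Step 2: deletions in hard rings.* We declare certain chains *spared* and destroy all others. Fix a linear order of the hard rings and reverse it with probability $1/2$. Spare the external chains that go forward in the resulting order. In unmarked rings, spare the loops.

In a hard marked ring, write $x_0,\dots,x_{h-1}$ for the atoms, where $x_h=x_0$ is marked. Let joint $i$ lie between $x_{i-1}$ and $x_i$, for $1\le i\le h$. An internal chain $i\to j$ leads from $x_{i-1}$ to $x_j$. Since the arcs contain no cycle,
$$\text{there is no internal chain } i\to i-1 \text{ or } 1\to h. \tag{2}$$
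We may *split* one joint $b$ of the ring, which makes it the main joint. There are two ways of doing so.

- A *left split* spares the internal chains $i\to j$ with $i\le j<b$. Its *interval* is $x_0,\dots,x_{b-1}$.
- A *right split* spares the internal chains $i\to j$ with $b<i\le j$. Its *interval* is $x_b,\dots,x_h$.

In both cases the spared internal chains go forward within the interval. Every passage from an atom of the interval to an earlier one is blocked. If no joint is split, no internal chain is spared.

Define a multigraph $\Phi$ whose vertices are the joints of the hard rings and whose edges are the chains that are not spared. A split joint is represented by two copies, one for the chain starting there and one for the chain ending there. The components of $\Phi$ are paths and cycles. Every cycle is a thread, since the external chains in $\Phi$ all go backward.

Choose a vertex cover of $\Phi$ as follows. Take a smallest side of each bipartite component, and take $(r+1)/2$ vertices from each cycle of odd length $r$. For a chosen joint, delete the joint. For a chosen copy, delete only the corresponding arc. Every chain that is not spared now has an arc that does not survive.

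The cost is $1/2$ per vertex of $\Phi$, plus $1/2$ per odd cycle, minus $1/2$ per *odd path*. Here an odd path is a path component with an odd number of vertices.

We now choose the splits. They will ensure that no marked ring contains an odd cycle of $\Phi$, and that the expected cost of a hard marked ring is at most
$$h/2\quad\text{if }h\le6,\qquad\qquad (h+1)/2\quad\text{if }h\ge7. \tag{3}$$
Note that a left split at $h$ leaves no cycle of $\Phi$ in the ring. Indeed, a thread through $h$ is opened, and any other thread contains a chain $i\to j$ with $i\le j<h$. The same holds for a right split at $1$.

For $h\ge7$, use a left split at $h$. For $h\le6$, a split adds one vertex to $\Phi$, so we must either avoid splitting or recover $1/2$ from odd paths. Use the first applicable case.

(a) *There is no internal chain.* Use a left split at $h$. Each of its two copies is isolated in $\Phi$ with probability at least $1/2$. This recovers $1/2$ in expectation.

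(b) *There is no odd thread.* Split nothing. Some internal chain is an edge of a bipartite component of $\Phi$, so one of its two joints is not deleted. Make that joint the main joint.

(c) *Some odd thread avoids joint $h$ or joint $1$.* Use a left split at $h$ or a right split at $1$, respectively. The joints of this thread form a union of path components, at least one of which is odd.

(d) *There is a unique odd thread $T$, and it contains both $1$ and $h$.* It has three or five joints. Let $q$ be the number of chains on $T$ from $1$ to $h$. By (2), $q\in\{2,3,4\}$.

If $q=3$, write this part of $T$ as $1\to i\to j\to h$ and use a left split at $h$. The chain $1\to i$ is spared. So $i$, $j$ and one copy of $h$ form a union of path components, at least one of which is odd.

Now let $q\in\{2,4\}$. Some joint $b$ of the ring is not on $T$. Otherwise a chain would lead from each atom of the ring to an atom of the ring, and the arcs would contain a cycle. We claim that one of the two splits at $b$ spares a chain of $T$.

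- For $1\to i\to h$, the left split spares the first chain if $i<b$. The right split spares the second if $i>b$.
- For $1\to i\to j\to l\to h$, we have $h=6$ and $\{i,j,l,b\}=\{2,3,4,5\}$. If $i<b$ or $l>b$, we can spare the first or the last chain. Otherwise $l<b<i$. Then $j$ and one of $i,l$ are the only two numbers of $\{2,3,4,5\}$ on their side of $b$, so they are consecutive. By (2), the chain between them is increasing, and it can be spared.

Use this split. The joints of $T$ again form a union of path components, at least one of which is odd. This establishes (3).

*Step 3: ordering the atoms.* A *cluster* consists of a hard ring and the inner atoms of its spared internal chains. A *unit* is a cluster or a single soft atom outside all clusters.

The surviving arcs between different units form an acyclic graph on the units. To see this, note that a cycle must visit a cluster, because the arcs themselves contain no cycle. Between consecutive clusters it follows a chain all of whose arcs survive. This chain is spared. It is external, since spared internal chains stay inside clusters. Hence it goes forward in the order of the hard rings, which is impossible all the way around a cycle.

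Choose a linear order $\prec$ of the atoms that lists the units in topological order. Within a cluster with a split joint, let both the interval and the spared internal chains be increasing. This is achieved by putting the inner atoms of each chain directly after its first atom. Within an unmarked cluster, let the inner atoms of each loop be increasing.

In each soft ring, let $x$ be the smallest atom and make the joint before $x$ the main joint. If the ring has three atoms, delete the joint after $x$. Then
$$\text{a circuit's passage from } y \text{ to } z \text{ in a soft ring is blocked whenever } z\prec y. \tag{4}$$
With two atoms, such a passage contains both atoms and the main joint. With three atoms $x,x',x''$ in ring order, it cannot start at $x'$ or end at $x$. So it runs through $x'',x,x'$ and is blocked as well.

*Step 4: safety and cost.* Consider a circuit without a blocked passage. By (4), neither its arcs nor its passages go backward in the order of the units. Thus all its arcs lie in one unit, which must be a cluster. They all belong to spared internal chains of its hard ring $X$.

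If $X$ is marked, it therefore has a split joint. Each arc then goes strictly forward in $\prec$, and no passage goes backward. This is impossible.

So $X$ is unmarked. By Step 1 and (4), each passage in a soft ring ends on the loop on which it starts, and not at an earlier atom. Hence the circuit must visit $X$. Whenever it leaves $X$ by an arc starting at a joint $a$, its next passage in $X$ begins directly after $a$. Its passages therefore cover $X$, and the plan is safe.

It remains to add up the costs.

- A soft ring with $h$ atoms costs at most $\frac23(h-1)$.
- By (3), the same bound holds in expectation for a marked ring with $h\ge4$.
- A promoted ring has $h\in\{2,3\}$ and expected cost at most $h/2\le\frac23(h-1)+\frac13$.
- An odd cycle of $\Phi$ has at least three joints, since loops of unmarked rings are spared. So each joint of an unmarked ring costs at most $\frac12+\frac16=\frac23$. A sponsor costs at most $\frac12$.

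The two sponsors of a promoted ring pay for its additional $1/3$. The expected cost is at most $2w/3$, so one of the two orders gives the required plan. ∎

**Lemma 4.** *Suppose that the arcs form $z$ directed cycles, and that for $z'$ of them the set of atoms is a union of rings. Then there is a safe plan of cost at most $2w/3+z/3+z'$.*

*Proof.* Delete one arc from each of the $z'$ cycles. While a cycle remains, choose a joint between an atom on it and an atom not on it. Delete this joint, discard the arcs that start or end there, and merge its two atoms. The merged atom is marked if one of its parts was.

This destroys the cycle. It creates no new one, since no path of arcs connected the two atoms. Each remaining cycle still meets a ring that it does not contain entirely. The operation costs one and lowers the excess by one.

A passage of a circuit contains both of the merged atoms or neither. So a safe plan for the smaller system, together with the deletion, is safe for the larger system. After $r\le z$ operations Lemma 3 applies, and the total cost is at most $z'+r+\frac23(w-r)$. ∎

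## 4 Analysis

Let $A$ be a $K$-packing and let $O^*\ne\emptyset$ be a maximum $K$-packing. In this section, distances refer to the undirected graph underlying $A\cup O^*$. Its degrees are at most four, so a ball of radius $r$ has at most $5^r$ nodes. Fix $0<\eta<1$ and put $L=\max\{2K,\lceil1/\eta\rceil\}$.

**Neutral steps.** Let $B\subseteq A\cup O^*$ be a $K$-packing and let $O\subseteq O^*$. A *step towards $O$* replaces $B$ by a $K$-packing $B'\neq B$ with $|B'|\ge|B|$, subject to three conditions:

- all added edges lie in $O$;
- no removed edge lies in $O$;
- all changed edges lie in one ball of radius $L$.

The step is *neutral* if $|B'|=|B|$. Steps occur only in the analysis. The following lemma adapts the method of Zhong [15].

**Lemma 5.** *There are a constant $R=R(K,\eta)$, a $K$-packing $B\subseteq A\cup O^*$ with $|B|=|A|$, and a set $O\subseteq O^*$ with $|O|\ge(1-\eta)|O^*|$ such that the following holds.*

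1. *$B$ has no neutral step towards $O$.*
2. *For every improvement $F\subseteq A\cup O^*$ of $B$ there is an improvement $F'\subseteq A\cup O^*$ of $A$ such that all endpoints of $A\triangle F'$ are within distance $R$ of endpoints of $B\triangle F$.*

*Proof.* Put $D=2L+K$, $\gamma=\eta/5^{D+L}$ and $B_0=A$. Given $B_i$, choose a maximal family of neutral steps towards $O^*$ whose balls have centres at pairwise distance more than $D$. If it has at most $\gamma|O^*|$ members, stop and put $B=B_i$. Otherwise perform all its steps to obtain $B_{i+1}$.

A *violation* is a short cycle or a pair of edges with a common head or a common tail. It has diameter less than $K$, so it meets at most one of the balls. Hence $B_{i+1}$ is a $K$-packing. Each step increases the number of edges shared with $O^*$, so there are at most $1/\gamma$ rounds.

By maximality, every neutral step from $B$ lies within distance $D+L$ of a centre of the last family. Obtain $O$ by discarding each edge of $O^*\setminus B$ whose tail is that close to such a centre. At most $\eta|O^*|$ edges are discarded. Since $B\setminus O=B\setminus O^*$, a neutral step towards $O$ would also be one towards $O^*$. It would therefore add a discarded edge. This proves the first claim.

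For the second, let $F$ improve $B_{i+1}$ and let $Y$ be the set of endpoints of $B_{i+1}\triangle F$. In $F$, undo every step of this round whose ball has distance more than $K$ from $Y$. The size does not change. A violation that meets an undone ball meets neither $Y$ nor another ball, so it would lie in $B_i$. Any other violation would lie in $F$. We thus obtain an improvement of $B_i$ whose changes are within distance $D$ of $Y$. Repeating this for all rounds gives the claim with $R=\lceil D/\gamma\rceil$. ∎

**Ends of paths.** In Lemmas 6 to 8, we assume that $B$ has no step towards $O$, neutral or otherwise.

**Lemma 6.** *Let $v_1\dots v_m$ be a path of $B$. If an edge of $O$ enters $v_1$, then it is $(v_s,v_1)$ with $1<s<m$, and it closes a short cycle. If an edge of $O$ leaves $v_m$, then it is $(v_m,v_t)$ with $1<t<m$, and it closes a short cycle. If both edges exist, then $s<t$.*

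*Proof.* Let $(u,v_1)\in O$. Add this edge and remove the edge of $B$ leaving $u$, if there is one. This is a step unless it creates a short cycle. So $u=v_s$ with $1<s<K$. If $s=m$, then the short cycle has an edge outside $O$, and exchanging that edge for $(v_m,v_1)$ is a step. Hence $s<m$. The second statement is symmetric.

If $t\le s$, then $m<2K$. Replacing the path by
$$v_{s+1}\dots v_m\;v_t\dots v_s\;v_1\dots v_{t-1}$$
would then be a step. ∎

We call $(v_s,v_1)$ and $(v_m,v_t)$ *closing edges*, and the short cycles that they close *end cycles*. Their *links* are $(v_s,v_{s+1})$ and $(v_{t-1},v_t)$, respectively. Links lie in $B\setminus O$, and the two links of a path may coincide. The part of a path outside its end cycles is its *middle*.

**The ring system of $B$ and $O$.** We form three kinds of rings.

1. Each cycle of $B$ not contained in $O$ gives an unmarked ring. Its edges outside $O$ are the joints. The paths between them, possibly single nodes, are the atoms.
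2. Each end cycle gives a ring in the same way. It has a joint because it is short. Mark the atom that contains the closing edge.
3. Each nonempty middle is likewise cut into atoms at its edges outside $O$, which become joints. If the path has two closing edges, append a marked dummy atom without nodes. Otherwise mark an atom containing an end of the path that has no closing edge. Complete the cyclic order by *virtual* joints: two if there is a dummy atom, and one otherwise.

The arcs are the edges of $O\setminus B$ other than the closing edges. Each leads from the last node of an atom to the first node of an atom.

The marked atom of a middle lacks an entering or a leaving arc, and no cycle of $B\cup O$ traverses it. At most one arc starts or ends at any virtual joint.

**Lemma 7.** *This ring system has a safe plan of cost at most*
$$\frac23\bigl(4|B|-3|O|\bigr)+\Bigl(\frac1{3K}+\eta\Bigr)|O|.$$

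*Proof.* We first bound the excess. An end cycle on $s$ nodes has at most $s-1$ atoms and contributes at most $s-2$. A middle on $\mu\ge1$ nodes contributes at most $\mu$ with a dummy atom, and at most $\mu-1$ without one.

Consider a path on $m$ nodes, and suppose that $d$ of its two ends have no closing edge. It contributes at most $m-4$, $m-3$ or $m-1$ for $d=0,1,2$, respectively. In each case this is at most $m-4+3d/2$. A cycle of $B$ contributes at most its number of nodes.

Exactly $n-|O|$ nodes have no entering edge in $O$, and equally many have no leaving edge. So the numbers $d$ sum to at most $2(n-|O|)$, and
$$w\le n-4(n-|B|)+3(n-|O|)=4|B|-3|O|.$$

Next, every atom other than a dummy is a path of $O$. Thus the cycles of arcs correspond to distinct cycles of $O$, and there are at most $|O|/K$ of them.

Suppose that the atoms of such a cycle $Z$ of $O$ form a union of rings. None of these rings is a middle. So the nodes of $Z$ are those of some end cycles and some cycles of $B$. An end cycle on $s$ nodes is met by exactly $s$ edges of $B$, and so is a cycle of $B$ on $s$ nodes. Replacing all edges of $B$ that meet $Z$ by the edges of $Z$ therefore gives a different $K$-packing that is at least as large. If $|Z|\le L$, this is a step. Hence $|Z|>L$, and there are at most $\eta|O|$ such cycles. Now apply Lemma 4. ∎

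**The exchange graph.** Fix the plan of Lemma 7. We define a multigraph with vertex set $B\setminus O$ and edge set $O\setminus B$.

- An arc $(u,v)$ joins the edge of $B$ leaving $u$ to the edge of $B$ entering $v$. Both exist by Lemma 6.
- A closing edge joins its link to the main joint of its end cycle.

Let $H$ be what remains after removing the deleted nonvirtual joints and the arcs that do not survive.

A deleted nonvirtual joint removes one vertex and at most two edges, since it is not a main joint. A deleted virtual joint or a deleted arc removes at most one edge. So each deletion lowers the number of edges minus the number of vertices by at most one. This difference was initially $|O|-|B|$, and Lemma 7 gives
$$|E(H)|-|V(H)|\ \ge\ \frac{(9-1/K-3\eta)|O|-11|B|}{3}. \tag{5}$$

**Lemma 8.** *If $S\subseteq V(H)$ satisfies $e(S)>|S|$, then $B$ has an improvement $F\subseteq B\cup O$ such that all endpoints of $B\triangle F$ are within distance $2K$ of endpoints of members of $S$.*

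*Proof.* Let $F_0=(B\setminus S)\cup E(H[S])$. Then $|F_0|>|B|$. The degree bounds hold, because every edge of $B$ that shares its head or its tail with an added edge belongs to $S$.

Suppose that a short cycle of $F_0$ contains a link, say $(v_s,v_{s+1})$ with closing edge $(v_s,v_1)$; the other case is symmetric. The closing edge is absent, so $v_1$ has indegree zero. Replace the link by the closing edge. This opens the cycle and attaches it to the path starting at $v_1$. The size is unchanged and no new cycle arises.

Repeat this until no short cycle contains a link, and call the result $F$. Every cycle opened in this way contains an edge of $F_0\setminus B$. Each such edge shares a node with a member of $S$, which gives the distance bound.

Assume that a short cycle $C$ remains. It is a cycle of $F_0$ without links, and it is not a cycle of $B$. By the definition of $H$, the set $F_0$ never contains both the closing edge and the main joint of an end cycle. So $C$ is not an end cycle either. It therefore contains arcs, and these form a circuit whose passages are traversed by $C$.

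No passage of this circuit is blocked. For end cycles this follows from the property of $F_0$ just stated. For middles it holds because $C$ cannot traverse the marked atom. As the plan is safe, $C$ visits all nodes of some cycle of $B$. But then $C$ is not short. ∎

**The approximation factor.** Put $\beta_K=(9-1/K)/11$.

**Lemma 9.** *For all $K\ge3$ and $0<\delta<1$ there is a constant $c=c(K,\delta)$ such that every $K$-packing $A$ with $|A|<(\beta_K-\delta)|O^*|$ has a $c$-thin improvement.*

*Proof.* Apply Lemma 5 with $\eta=\delta/2$. If $B$ has a step towards $O$, then this step is an improvement. Lemma 5 then gives an improvement of $A$ whose region has bounded size, and we are done.

Otherwise Lemmas 6 to 8 apply. Since $|B|=|A|$ and $|O|\ge(1-\eta)|O^*|$, inequality (5) yields
$$|E(H)|-|V(H)|\ \ge\ \frac{11\delta-12\eta}{3}\,|O^*|\ >\ \delta|O^*|\ \ge\ \delta|V(H)|.$$

Put $r=R+3K$. Define a graph $\Gamma$ on $V(H)$ by joining two vertices if, as edges of $B$, they have endpoints at distance at most $2r+1$. Its maximum degree is bounded in terms of $K$ and $\delta$. Vertices adjacent in $H$ have endpoints at distance at most $K$, so they are adjacent in $\Gamma$.

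Lemma 2 gives a set $S$ of size $O(\log n)$ with $e(S)>|S|$ and with $\Gamma[S]$ of bounded treewidth. By Lemmas 8 and 5, $A$ has an improvement $F'\subseteq A\cup O^*$ whose region lies within distance $r$ of $S$.

Assign each node of the region to a member of $S$ within distance $r$. Each member receives a bounded number of nodes. Adjacent nodes are assigned to members that are equal or adjacent in $\Gamma$. In a tree decomposition of $\Gamma[S]$, replace each member by its assigned nodes. This gives a tree decomposition of the region of bounded width. The region has $O(\log n)$ nodes, so $F'$ is $c$-thin for a suitable constant $c$. ∎

**Theorem 1.** *For every fixed $\varepsilon>0$, there is a deterministic factor $\frac{13}{11}+\frac1{11k}+\varepsilon$ approximation algorithm for Min-$k$-DCC for all $k\ge3$. Its running time is bounded by a polynomial in $n$ that does not depend on $k$.*

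*Proof.* We may assume $\varepsilon<1$, and we use the algorithm of Figure 1. It makes at most $n$ improvements, and $K\le\lceil3/\varepsilon\rceil$. So Lemma 1 gives the running time. Line 4 ensures that the paths joined in line 5 have at least $k$ nodes in total. Hence the output is a $k$-cycle cover.

Let $n\ge1/\delta$. Suppose that an optimal cover has $q$ edges of weight one, so its weight is $2n-q\ge n$. These edges form a $K$-packing. By Lemmas 1 and 9, the local search ends with $|A|\ge(\beta_K-\delta)q$.

If $K=k$, line 4 removes at most one edge, and $1\le\delta n$. If $K<k$, it removes at most $n/K\le\delta n$ edges, and $\beta_K\ge\beta_k-\delta$. In both cases the output has weight at most
$$2n-\beta_kq+3\delta n\ \le\ (2-\beta_k+\varepsilon)(2n-q),$$
where we used $q\le n$. Finally, $2-\beta_k=\frac{13}{11}+\frac1{11k}$. ∎

**Corollary 1.** *For every fixed $\varepsilon>0$, (1,2)-ATSP has a deterministic polynomial time factor $13/11+\varepsilon$ approximation algorithm.*

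*Proof.* Solve instances with $n<\max\{3,1/\varepsilon\}$ exactly. Otherwise apply Theorem 1 with $k=n$ and $\varepsilon/2$. ∎

**Corollary 2.** *For every fixed $\varepsilon>0$, directed path packing has a deterministic polynomial time factor $9/11-\varepsilon$ approximation algorithm.*

*Proof.* Assume $\varepsilon<1$, and put $\delta=\varepsilon/3$ and $K=\lceil1/\delta\rceil$. Run the local search on the given graph and remove one edge from each cycle. Every path packing is a $K$-packing. By Lemmas 1 and 9, the factor is therefore at least $(1-\delta)(\beta_K-\delta)\ge9/11-\varepsilon$. ∎

## 5 Conclusions and open problems

Local search with improvements of logarithmic size approximates (1,2)-ATSP within $13/11+\varepsilon$, and Min-$k$-DCC within an additional $1/(11k)$. That additional term comes only from the cycles handled in Lemma 4. We do not know whether it can be removed.

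The constant $2/3$ in Lemma 3 is best possible. Take one ring $x_0,x_1,x_2,x_3$ with $x_0$ marked and with arcs $(x_3,x_2)$ and $(x_2,x_1)$. Its excess is three. Each arc alone forms a circuit without a blocked passage, and the two arcs share no joint. So every safe plan costs at least two. A factor below $13/11$ thus requires more than a sharper constant in that lemma. It also remains open whether our factors can be achieved with a running time close to $O(n^{5/2})$.
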